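\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\avg}{\mathrm{avg}}

\begin{document}
\title{Long Steps for Gradient Descent, Certified by Hand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grimmer proved that gradient descent on smooth convex functions converges at a rate governed by its average stepsize while cycling through patterns with steps as long as $370/L$. His proof rests on computer-generated semidefinite certificates. We reprove his general rate theorem in a few lines and replace the certificates by an elementary test on sums and products over consecutive steps. The test can be checked by hand. It gives his guarantees for the patterns of lengths $2,3,7,15,63$ and $127$, with a leading constant that is four times smaller and is sharp. For the pattern of length $31$, the test applies only after the longest step is reduced from $72.3$ to $71.6$.
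\end{abstract}

\section{Introduction}
This work gives an elementary analysis of gradient descent with periodic long steps. Let $f\colon\mathbb{R}^d\to\mathbb{R}$ be convex with $L$-Lipschitz gradient and a minimizer $x_\star$. Suppose $D=\sup\{\|x-x_\star\| : f(x)\le f(x_0)\}$ is positive and finite. A pattern $h=(h_0,\dots,h_{t-1})$ of positive numbers, extended periodically, defines the iteration
\begin{equation}\label{eq:gd}
x_{k+1}=x_k-\frac{h_k}{L}\nabla f(x_k).
\end{equation}
A step with $h_k>2$ can increase $f$, so the usual descent argument does not apply.

Grimmer~\cite[Theorem 2.1]{Grimmer} showed that every pattern with a property he calls $\epsilon$-straightforwardness satisfies, when $t$ divides $T$,
\begin{equation}\label{eq:old}
f(x_T)-f(x_\star)\le\frac{LD^2}{(\avg(h)-\epsilon)T}+O\!\left(\frac{LD^2}{T^2}\right),
\end{equation}
where $\avg(h)$ is the mean stepsize. He then certified that property for seven patterns by semidefinite programming. The largest certificate has $32640$ nonzero rational entries. Apart from the shortest, his patterns have the form
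\begin{equation}\label{eq:ruler}
h=(B_m,\gamma,B_m),\qquad B_0=(\,),\qquad B_b=(B_{b-1},\beta_b,B_{b-1}).
\end{equation}

Our Theorem~\ref{thm:straight} is Grimmer's general theorem, with a shorter proof. Our main contribution is to remove the computer from the analysis of the concrete patterns. Theorem~\ref{thm:main} shows that each pattern in Table~\ref{tab:patterns} satisfies, for every $T\ge1$,
\begin{equation}\label{eq:new}
f(x_T)-f(x_\star)\le\frac{LD^2}{4\,\avg(h)\,T}+O\!\left(\frac{LD^2}{T^{3/2}}\right).
\end{equation}
Implied constants never depend on $f$, $x_0$, $d$ or $T$. The bound~\eqref{eq:new} implies~\eqref{eq:old} with $\epsilon=0$, because $CT^{-3/2}\le 3/(4\,\avg(h)T)+C^2\avg(h)/(3T^2)$.

\begin{table}[t]\centering
\begin{tabular}{rllll}\toprule
$t$ & $\beta_1,\dots,\beta_m$ & $\gamma$ & Coefficient in~\cite{Grimmer} & Coefficient here\\\midrule
$2$ & \multicolumn{2}{l}{$h=(3-\eta,\,1.5)$ with $0<\eta<3$} & $2.25-\eta/2$ & $9-2\eta$\\
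$3$ & $1.5$ & $4.9$ & $2.63$ & $10.53$\\
$7$ & $1.5,\ 2.2$ & $12$ & $3.19$ & $12.80$\\
$15$ & $1.4,\ 2,\ 4.5$ & $29.7$ & $3.85$ & $15.44$\\
$31$ & $1.4,\ 2,\ 3.9,\ 8.2$ & $71.6^\dagger$ & $4.60$ & $18.32$\\
$63$ & $1.4,\ 2,\ 3.9,\ 7.2,\ 14.2$ & $164$ & $5.22$ & $20.90$\\
$127$ & $1.4,\ 2,\ 3.9,\ 7.2,\ 12.6,\ 23.5$ & $370$ & $5.83$ & $23.33$\\\bottomrule
\end{tabular}
\caption{Patterns in the notation~\eqref{eq:ruler}. A coefficient $K$, truncated to two decimals, stands for the leading term $LD^2/(KT)$. The entry marked $\dagger$ is $72.3$ in~\cite{Grimmer}. Every other stepsize is exactly as there.}\label{tab:patterns}
\end{table}

The result has two limits. First, we do not cover the original pattern of length $31$, which misses our test by less than one percent. For that pattern, \eqref{eq:old} still depends on Grimmer's certificate. Second, we prove the rates in Table~\ref{tab:patterns} directly, so we neither use nor reprove the intermediate statement that these patterns are straightforward.

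Later work has given analytic proofs for other long-step schedules. Grimmer, Shu and Wang~\cite{GSW1} found symbolic certificates for an infinite family of straightforward patterns. Altschuler and Parrilo~\cite{AP} proved by recursive gluing that their silver schedule has rate $O(T^{-\log_2(1+\sqrt2)})$. The simplest treatments we know of are the concatenation rules of Zhang and Jiang~\cite{ZJ} and the composition rules of Grimmer, Shu and Wang~\cite{GSW2}. Those rules dictate the stepsize that joins two schedules, and they do not produce the long patterns of Table~\ref{tab:patterns}. For these patterns we know of no earlier proof besides~\cite{Grimmer}. Our test also yields the silver rate in a few lines, as we show at the end of Section~\ref{sec:cert}.

Several ingredients are borrowed. Our change of variables views gradient descent as a relaxed proximal point method, a link used in~\cite{WMYZ}. Our potential is the one behind the primitive schedules of~\cite{ZJ} and the $s$-composable schedules of~\cite{GSW2}. Liu~\cite{Liu} carries it from block to block as we do. Comparing a run of steps with both of its endpoints is an idea from~\cite[Lemma 3.5]{ZJ}, and Zhao~\cite{Zhao} builds a certificate for constant steps from pieces indexed by intervals. Products of ratios of stepsizes to sums of stepsizes also appear in lower bounds, such as the proof by Jeong and Hong~\cite{JH} that the silver rate is optimal. What we believe to be new is the test in Theorem~\ref{thm:window} and its proof.

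\medskip\noindent{\bf Outline.} After a sketch of the argument, Section~\ref{sec:rates} turns inequalities for one period into convergence rates. Section~\ref{sec:cert} proves the test and applies it to Table~\ref{tab:patterns}. Section~\ref{sec:future} lists what remains open.

\subsection{Sketch of Proof Technique -- Lowering a Parabola}
Place iterate $k$ at time $\tau_k=h_0+\dots+h_{k-1}$. To each quadratic polynomial $F$ in time we attach a potential $V_k(F)$, linear in $F$, which gives the squared gradient norm the weight $F(\tau_k)$. The rate follows if the potential of $F=(\tau+p)^2$ decreases over a period.

The key fact is that the potential of $(\tau-\tau_i)(\tau_k-\tau)$ always decreases from iterate $i$ to iterate $k$. So we may lower $F$ between two times while keeping its end values. We lower it until it meets a prescribed obstacle at an intermediate time, which splits the run in two, and we repeat on each part. Only single steps remain at the end. The whole certificate is the list of obstacle heights, since the induction finds the multipliers itself.

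\section{Straightforward and Steady Stepsize Patterns}\label{sec:rates}
Replacing $f$ by $(f-f(x_\star))/L$, we assume from now on that $L=1$ and $f(x_\star)=0$. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, and note that $f_0\le D^2/2$.

\subsection{Convergence Guarantees for Straightforward Patterns}
Let $H=\sum_{i<t}(h_i-\epsilon)>0$. Following~\cite{Grimmer}, $h$ is \emph{$\epsilon$-straightforward} with parameter $\Delta\in(0,1/2]$ if, for every problem instance and every $\varrho>0$,
\[
\|x_0-x_\star\|\le\varrho\quad\text{and}\quad f_0\le\delta\le\varrho^2\Delta
\qquad\Longrightarrow\qquad f_t\le\delta-H\delta^2/\varrho^2 .
\]
The original proof of the next theorem handles large gaps through concavity of a worst-case value function. It is enough to enlarge $\varrho$.

\begin{theorem}[Grimmer]\label{thm:straight}
Let $h$ be $\epsilon$-straightforward with parameter $\Delta$, and let $\bar s\ge0$ be the least integer with $(1-H\Delta)^{\bar s}f_0\le D^2\Delta$.\footnote{This is the meaning of $\bar s$ in the proof in~\cite{Grimmer}. The closed formula stated there has its sign reversed.} Then
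\[
f_{st}\le(1-H\Delta)^sf_0\quad\text{for }s\le\bar s,\qquad
f_{st}\le\frac{D^2}{H(s-\bar s)+1/\Delta}\quad\text{for }s\ge\bar s .
\]
In particular, \eqref{eq:old} holds.
\end{theorem}
\begin{proof}
Suppose $f_{st}\le f_0$, so that $\|x_{st}-x_\star\|\le D$. For any $\delta\ge f_{st}$, the definition with $\varrho^2=\max\{D^2,\delta/\Delta\}$ gives
\[
f_{(s+1)t}\le\delta\bigl(1-H\min\{\delta/D^2,\Delta\}\bigr).
\]
Taking $\delta=f_{st}$ shows inductively that $f_{st}\le f_0$ for all $s$. Taking $\delta$ large shows $H\Delta\le1$, so $\bar s$ exists. For $s<\bar s$, take $\delta=(1-H\Delta)^sf_0$ to get the first bound by induction. For $s\ge\bar s$, take $\delta=D^2/z$ with $z=H(s-\bar s)+1/\Delta$. The second bound follows by induction because $(z-H)/z^2\le1/(z+H)$. Finally, $f_0\le D^2/2$ bounds $\bar s$ independently of the instance, which gives~\eqref{eq:old}.
\end{proof}

\subsection{Sharp Convergence Guarantees for Steady Patterns}
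For $k\in\{\star,0,1,\dots\}$, set
\[
y_k=x_k-g_k,\qquad \phi_k=f_k-\tfrac12\|g_k\|^2 .
\]
The textbook inequality $f_j\ge f_k+\langle g_k,x_j-x_k\rangle+\frac12\|g_j-g_k\|^2$ for $1$-smooth convex functions~\cite[Theorem 2.1.5]{Nesterov} then reads
\begin{equation}\label{eq:convex}
\phi_j\ge\phi_k+\langle g_k,y_j-y_k\rangle .
\end{equation}
In particular, $0\le\phi_k\le\langle g_k,y_k-x_\star\rangle$. For $p\ge1$, define the potential
\[
E_k(p)=\|x_k-x_\star\|^2+2(p-1)\phi_k+(p^2-1)\|g_k\|^2 .
\]
Substituting $x_k=y_k+g_k$, and then using $\|y_k-x_\star\|^2+p^2\|g_k\|^2\ge2p\phi_k$, gives
\begin{equation}\label{eq:lower}
E_k(p)\ge\|y_k-x_\star\|^2+2p\phi_k+p^2\|g_k\|^2\ge\max\{4p\phi_k,\ p^2\|g_k\|^2\}.
\end{equation}
Let $\tau_k=h_0+\dots+h_{k-1}$. We call $h$ \emph{steady} if there is a $p_0\ge1$ such that, on every instance and for all $p\ge p_0$,
\begin{equation}\label{eq:steady}
E_t(p+\tau_t)\le E_0(p).
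\end{equation}

\begin{theorem}\label{thm:rate}
If some cyclic shift of $h$ is steady, then~\eqref{eq:new} holds.
\end{theorem}
\begin{proof}
Step $j$ multiplies the gradient norm by at most $1+h_j$. It raises both $f$ and the squared distance to $x_\star$ by at most $h_j^2\|g_j\|^2$. So during the $t$ steps after $x_j$, these two quantities rise by $O(\|g_j\|^2)$, which is $O(f_j)$.

Let $0\le\ell\le T-2t$. Let $i$ and $k$ be the first and last indices in $[\ell,T]$ at which the shifted pattern begins. Iterating~\eqref{eq:steady} gives
\[
E_k(p)\le E_i(p_0)\le\|x_\ell-x_\star\|^2+O(f_\ell),\qquad p=p_0+\tau_k-\tau_i=\avg(h)(T-\ell)+O(1).
\]
Since $f_T\le\phi_k+O(\|g_k\|^2)$, the bound~\eqref{eq:lower} yields
\[
f_T\le\Bigl(\frac1{4p}+O(p^{-2})\Bigr)\bigl(\|x_\ell-x_\star\|^2+O(f_\ell)\bigr).
\]
Taking $\ell=0$ shows $f_T=O(D^2/T)$, with $T<2t$ covered by the first paragraph. For large $T$, now let $\ell$ be whichever of $0$ and $\lceil\sqrt T\rceil$ has the smaller objective value. Then $\|x_\ell-x_\star\|\le D$ and $f_\ell=O(D^2/\sqrt T)$, which gives~\eqref{eq:new}.
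\end{proof}

The leading term in~\eqref{eq:new} is sharp, by the standard Huber example~\cite{DT}. Let $w=1/(2\tau_T+1)$, and take $f(x)=x^2/2$ for $|x|\le w$ and $f(x)=w|x|-w^2/2$ otherwise. Starting from $x_0=1$, we have $D=1$ and $f_T=1/(4\tau_T+2)$.

\section{Certificates of Steadiness}\label{sec:cert}
We first reduce steadiness to a statement about scalars, then prove the test, and finally apply it to Table~\ref{tab:patterns}.

\subsection{A Potential for Every Quadratic Polynomial}
Join the iterates by the continuous path
\[
x(\tau)=y_k-(\tau-\tau_k)g_k\qquad\text{for }\tau_k-1\le\tau\le\tau_{k+1}-1 .
\]
Then $x(\tau_k-1)=x_k$, and $x(\tau_k)=y_k$ whenever $h_k\ge1$. On the same intervals define
\[
R(\tau)=R_k-2(\tau-\tau_k)\phi_k+(\tau-\tau_k)^2\|g_k\|^2,
\]
where the constants $R_k$ are chosen so that $R$ is continuous and $R(-1)=\|x_0-x_\star\|^2$. By~\eqref{eq:convex}, for every index $j$, including $j=\star$,
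\begin{equation}\label{eq:flow}
\frac{d}{d\tau}\|x(\tau)-y_j\|^2=2\langle g_k,y_j-y_k\rangle+2(\tau-\tau_k)\|g_k\|^2\le2\phi_j+R'(\tau).
\end{equation}
For a polynomial $F$ of degree at most two, set
\[
V_k(F)=\tfrac12F''R_k+F'(\tau_k)\phi_k+F(\tau_k)\|g_k\|^2 .
\]
When $F=(\tau+p)^2$, we have $V_k(F)-E_k(p+\tau_k)=R(\tau_k-1)-\|x_k-x_\star\|^2$. This vanishes for $k=0$, and it is nonnegative for all $k$ by~\eqref{eq:flow} with $j=\star$. Hence
\begin{equation}\label{eq:reduce}
V_t\bigl((\tau+p)^2\bigr)\le V_0\bigl((\tau+p)^2\bigr)\quad\text{implies}\quad\eqref{eq:steady}.
\end{equation}

\begin{lemma}\label{lem:three}
Suppose all stepsizes are at least one, and let $i<k$. Then $V_k(F)\le V_i(F)$ in each of the following cases:
\begin{enumerate}
\item[(a)] $F=(\tau-\tau_i)(\tau_k-\tau)$;
\item[(b)] $k=i+1$ and $F=(\tau-\tau_k+1)^2$;
\item[(c)] $k=i+1$ and $F=(\tau-\tau_k)^2$.
\end{enumerate}
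Case (b) is an equality and holds for all positive stepsizes.
\end{lemma}
\begin{proof}
(a) Integrate~\eqref{eq:flow} over $[\tau_i,\tau_k]$, once with $j=i$ and once with $j=k$. The left sides are $\pm\|y_k-y_i\|^2$, so averaging gives
\[
0\le R_k-R_i+(\tau_k-\tau_i)(\phi_i+\phi_k)=V_i(F)-V_k(F).
\]
(b) Both sides equal $R(\tau_k-1)$.

\noindent(c) Subtracting the equality (b) leaves
\[
V_i(F)-V_k(F)=-2(\phi_i-\phi_k)+(2h_i-1)\|g_i\|^2+\|g_k\|^2 .
\]
This is at least $\|g_i-g_k\|^2$, because~\eqref{eq:convex} gives $\phi_i-\phi_k\le\langle g_i,(h_i-1)g_i+g_k\rangle$.
\end{proof}

\subsection{A Test on Sums and Products that Implies Steadiness}
A \emph{window} is a set $I\subseteq\{0,\dots,t-1\}$ of consecutive indices. Write $h(I)=\sum_{j\in I}h_j$. Given positive \emph{factors} $c_0,\dots,c_{t-1}$, write $c(I)=\prod_{j\in I}c_j$.

\begin{theorem}\label{thm:window}
Let $t\ge2$ and $p\ge1$, and let all stepsizes be at least one. Suppose there are positive factors $c_j\ge h_j-1$ such that every window $I$ satisfies
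\begin{enumerate}
\item[(W1)] $c(I)\ge1/(1+h(I))$ if $0\notin I$;
\item[(W2)] $c(I)\le h(I)-1$ if $|I|\ge2$;
\item[(W3)] $c(I)\ge p/(p+h(I))$ if $0\in I$, with equality when $I$ is the whole pattern.
\end{enumerate}
Then $E_t(p+\tau_t)\le E_0(p)$.
\end{theorem}
\begin{proof}
Let $w_0=p$ and $w_{j+1}=w_j/c_j$, so that $c(\{i,\dots,k-1\})=w_i/w_k$. Say that $F$ \emph{touches} at $j$ if $F(\tau_j)=w_j^2$. All indices lie in $\{0,\dots,t\}$ and all polynomials have degree at most two.

\smallskip\noindent\emph{Claim 1. If $F$ touches at $i$, at $k=i+1$ and at a third index $\ell$, then $V_k(F)\le V_i(F)$.}

The three polynomials of Lemma~\ref{lem:three} form a basis. Since $F(\tau_k)=w_k^2$, we can write
\[
F=w_k^2(\tau-\tau_k+1)^2+\nu(\tau-\tau_k)^2+\lambda(\tau-\tau_i)(\tau_k-\tau),
\]
and it suffices to show $\nu,\lambda\ge0$. Evaluating at $\tau_i$ gives $\nu h_i^2=w_k^2\bigl(c_i^2-(h_i-1)^2\bigr)\ge0$. Next,
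\[
w_\ell\le w_k\,|\tau_\ell-\tau_k+1|,
\]
by (W1) if $\ell>k$ and by (W2) if $\ell<i$. So at $\tau_\ell$ the first two terms already sum to at least $F(\tau_\ell)$. Since $(\tau_\ell-\tau_i)(\tau_k-\tau_\ell)<0$, this forces $\lambda\ge0$.

\smallskip\noindent\emph{Claim 2. If $F$ touches at $i$ and at $k\ge i+2$, and $F(\tau_j)\ge w_j^2$ for $i<j<k$, then $V_k(F)\le V_i(F)$.}

We induct on $k-i$. Let $G=F-\lambda(\tau-\tau_i)(\tau_k-\tau)$, with the largest $\lambda\ge0$ that keeps $G(\tau_j)\ge w_j^2$ for all $i<j<k$. Then $G$ touches at $i$, at $k$ and at some $j$ between them. Each of the runs from $i$ to $j$ and from $j$ to $k$ is covered by Claim 1 or by the induction hypothesis. Thus $V_k(G)\le V_j(G)\le V_i(G)$. Adding $\lambda$ times Lemma~\ref{lem:three}(a) proves the claim.

\smallskip
By (W3), Claim 2 applies to $F=(\tau+p)^2$ with $i=0$ and $k=t$. Now use~\eqref{eq:reduce}.
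\end{proof}

\subsection{Factors Proving the Guarantees in Table~\ref{tab:patterns}}
Fix a pattern of the form~\eqref{eq:ruler} from Table~\ref{tab:patterns}. Put
\[
a=\gamma-1,\qquad a_b=\beta_b-1,\qquad r_b=1+2h(B_b).
\]
Take $n_0,\dots,n_{m-1}$ from Table~\ref{tab:data}, and define
\[
\theta=\frac{n_{m-1}}{\sqrt{r_{m-1}}},\qquad n_m=\theta\sqrt{a(1+\tau_t/p)},\qquad \alpha_b=\frac{n_{b-1}^2}{n_b}\quad(1\le b\le m).
\]
Assign $\alpha_b$ to every occurrence of $\beta_b$, and let $\alpha(I)$ be the product of these numbers over a window $I$. By induction, $\alpha(B_b)=1/n_b$.

\begin{table}[t]\centering\small
\begin{tabular}{cccccc}\toprule
$b$ & $\beta_b$ & $r_b$ & $n_b$ & $\alpha_b$ & $n_b^2/r_b$\\\midrule
$0$ & & $1$ & $1$ & & $1$\\
$1$ & $1.4$ & $3.8$ & $2.4$ & $5/12$ & $1.5\ldots$\\
$2$ & $2$ & $10.6$ & $5.76$ & $1$ & $3.1\ldots$\\
$3$ & $3.9$ & $28$ & $11.44$ & $2.9001\ldots$ & $4.6\ldots$\\
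$4$ & $7.2$ & $69.4$ & $21$ & $6.23\ldots$ & $6.3\ldots$\\
$5$ & $12.6$ & $163$ & $38$ & $11.605\ldots$ & $8.8\ldots$\\\bottomrule
\end{tabular}

\medskip
\begin{tabular}{ccccccc}\toprule
$t$ & $3$ & $7$ & $15$ & $31$ & $63$ & $127$\\\midrule
$\frac94r_{m-1}$ & $2.25$ & $9$ & $23.85$ & $63$ & $156.15$ & $366.75$\\
$a$ & $3.9$ & $11$ & $28.7$ & $70.6$ & $163$ & $369$\\
$r_m$ & $4$ & $11.4$ & $29.2$ & $71.4$ & $166.2$ & $372$\\
$r_{m-1}n_{m-1}^2/a_m^2$ & $4$ & $11.1\ldots$ & $28.708\ldots$ & $70.68\ldots$ & $175.6\ldots$ & $464.9\ldots$\\\bottomrule
\end{tabular}
\caption{All numerical data for the proof. The upper table lists the levels $b<m$, which the patterns share. The one exception is $t=7$, where $\beta_1=1.5$, $r_1=4$ and $n_1=2$. The lower table treats the top level.}\label{tab:data}
\end{table}

For all large $p$ we have
\begin{gather}
\alpha_b\ge a_b\quad\text{and}\quad n_{b-1}/n_b\le2/3\qquad(1\le b\le m),\label{eq:N1}\\
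n_1\le1+\beta_1,\qquad n_{b-1}\le\min\{2.4\,a_b,\ 2\beta_b\}\qquad(2\le b\le m),\label{eq:N2}\\
1=n_0^2/r_0\le\dots\le n_{m-1}^2/r_{m-1}=\theta^2\le9,\qquad n_m^2/r_m\le\theta^2 .\label{eq:N3}
\end{gather}
The inequalities not involving $n_m$ are read from the tables. Those involving $n_m$ follow from
\begin{equation}\label{eq:top}
\tfrac94r_{m-1}\le a<\min\{r_m,\ r_{m-1}n_{m-1}^2/a_m^2\},
\end{equation}
which is the lower half of Table~\ref{tab:data}. One induction now handles all windows inside a block.

\begin{lemma}\label{lem:block}
Let $0\le b\le m$ and let $I$ be a window of $B_b$.
\begin{enumerate}
\item[(i)] If $I$ is a prefix or suffix, then $\alpha(I)\ge1/n_b$, and $\alpha(I)\le2/3$ unless $I$ is empty.
\item[(ii)] If $I$ is a prefix or suffix, then $\alpha(I)^2(1+2h(I))\ge\min_{j\le b}r_j/n_j^2$.
\item[(iii)] We have $\alpha(I)(1+h(I))\ge1$. If $|I|\ge2$, then also $\alpha(I)\le h(I)-1$.
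\end{enumerate}
\end{lemma}
\begin{proof}
We induct on $b$, the case $b=0$ being trivial. Windows missing the central step are covered by the induction hypothesis. So let $I=(J,\beta_b,K)$, where $J$ is a suffix and $K$ is a prefix of $B_{b-1}$. Both $u=\alpha(J)$ and $v=\alpha(K)$ lie in $[1/n_{b-1},1]$.

For (i) and (ii), symmetry lets us assume that $I$ is a prefix. Then $\alpha(I)=v\,n_{b-1}/n_b$, which gives (i). By induction and~\eqref{eq:N3}, $v^2(1+2h(K))\ge r_{b-1}/n_{b-1}^2$. Hence
\[
\alpha(I)^2(1+2h(I))=\frac{n_{b-1}^2}{n_b^2}\Bigl(v^2(r_b-r_{b-1})+v^2(1+2h(K))\Bigr)\ge\frac{r_b}{n_b^2}.
\]

For $b=1$, statement (iii) is the inequality $n_1\le1+\beta_1$. For $b\ge2$, induction gives $1+h(I)\ge a_b+1/u+1/v$. With $z=a_b/n_{b-1}\ge5/12$, it follows that
\[
\alpha(I)(1+h(I))\ge a_b(a_buv+u+v)\ge z^2+2z\ge1 .
\]
If $|I|\ge2$, then $J$ or $K$ is nonempty, so $\alpha(I)\le\frac23\alpha_b\le\frac49n_{b-1}\le\beta_b\le h(I)-1$.
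\end{proof}

\begin{theorem}\label{thm:main}
Every pattern in Table~\ref{tab:patterns} has a steady cyclic shift. Hence it satisfies~\eqref{eq:new}, and therefore~\eqref{eq:old} with $\epsilon=0$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:rate}, only steadiness needs proof.

\smallskip\noindent\emph{Patterns with $t\ge3$.} We apply Theorem~\ref{thm:window} to the shift $(\gamma,B_m,B_m)$, for large $p$. Call the two adjacent steps where the copies of $B_m$ meet the \emph{seam}. Give $\gamma$ the factor $a$, each seam step the factor $\theta\alpha_1$, and every other step $\beta_b$ the factor $\alpha_b$. Then $c_j\ge h_j-1$, and the product of all factors is $a\theta^2/n_m^2=p/(p+\tau_t)$.

\emph{Condition (W1).} A window inside one copy of $B_m$ is covered by Lemma~\ref{lem:block}(iii), since $\theta\ge1$. Any other window avoiding $\gamma$ consists of a nonempty suffix $J$ of the first copy and a nonempty prefix $K$ of the second. By Lemma~\ref{lem:block}(ii) and~\eqref{eq:N3},
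\[
c(I)=\theta\alpha(J)\cdot\theta\alpha(K)\ge\frac1{\sqrt{(1+2h(J))(1+2h(K))}}\ge\frac1{1+h(I)} .
\]

\emph{Condition (W2) for windows avoiding $\gamma$.} If $I$ has no seam step, use Lemma~\ref{lem:block}(iii). If it has exactly one, then $c(I)\le\frac23\theta\le2$, while $h(I)\ge\beta_1+\beta_2>3$. If it has both, then $c(I)\le\frac49\theta^2\le4$. This suffices when $\theta=1$, as for $t=3,7$, or when $h(I)\ge5$. The remaining windows are $(1.4,1.4)$, possibly with one adjacent step $2$. For these, $c(I)\le9\cdot(5/12)^2<1.8\le h(I)-1$.

\emph{Windows containing $\gamma$.} Every nonempty prefix or suffix $J$ of $(B_m,B_m)$ has $c(J)\le2/3$. This is Lemma~\ref{lem:block}(i) if $J$ misses the seam. Otherwise $J$ contains a whole copy of $B_m$, and since $n_{m-1}\le r_{m-1}$,
\[
c(J)\le\frac{\theta^2}{n_m}=\frac{n_{m-1}}{r_{m-1}}\cdot\frac{n_{m-1}}{n_m}\le\frac23 .
\]
The bound for prefixes gives $c(I)\le a\le h(I)-1$, which is (W2). If $I$ is not the whole pattern, the bound for the complementary suffix gives $c(I)\ge\frac32\,p/(p+\tau_t)\ge1$, which proves (W3).

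\smallskip\noindent\emph{Patterns with $t=2$.} If $\eta\le1$, the factors $c_0=2p/(p+\tau_2)$ and $c_1=1/2$ satisfy Theorem~\ref{thm:window} for large $p$. If $\eta>1$, both steps are shorter than two. A concatenation of steady patterns is steady, so it suffices to treat a single step $h_0\in(0,2)$. Let $F=(\tau+p)^2$. Subtracting the equality in Lemma~\ref{lem:three}(b), and then using $\phi_0-\phi_1\ge\langle g_1,(h_0-1)g_0+g_1\rangle$, we get
\begin{align*}
\frac{V_0(F)-V_1(F)}{p+h_0-1}&=2(\phi_0-\phi_1)+(p-h_0+1)\|g_0\|^2-(p+h_0+1)\|g_1\|^2\\
&\ge p\bigl(\|g_0\|^2-\|g_1\|^2\bigr)-(h_0-1)\|g_0-g_1\|^2 .
\end{align*}
By~\eqref{eq:convex}, $\langle g_0-g_1,y_0-y_1\rangle\ge0$, which reads $h_0(\|g_0\|^2-\|g_1\|^2)\ge(2-h_0)\|g_0-g_1\|^2$. So the last line is nonnegative once $p\ge h_0(h_0-1)/(2-h_0)$, and~\eqref{eq:reduce} applies.
\end{proof}

Two known results also follow from Theorem~\ref{thm:window}, with $p=1$ and $c_j=h_j-1$.

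The silver schedule is $B_m$ with $\beta_b=1+\rho^{b-2}$, where $\rho=1+\sqrt2$. Take $n_b=1+h(B_b)=\rho^b$, so that $\alpha_b=a_b$. The induction for Lemma~\ref{lem:block}(i) and (iii) goes through, since $z=1/\rho$ satisfies $z^2+2z=1$ and the upper bound is simply $\alpha(I)\le a_b\le h(I)-1$. For $m\ge2$ we obtain $E_t(\rho^m)\le\|x_0-x_\star\|^2$ with $t=2^m-1$. By~\eqref{eq:lower}, this gives the $O(t^{-\log_2\rho})$ rate of~\cite{AP}.

For $t\ge2$ equal steps $\bar h\in(1,2)$ with $(\bar h-1)^{-t}=1+t\bar h$, conditions (W1) and (W3) follow from the convexity of $k\mapsto(\bar h-1)^{-k}$, and (W2) is immediate. The conclusion is Zhao's theorem~\cite{Zhao} that these schedules are $s$-composable.

\section{Future Directions}\label{sec:future}
One inequality for each run of steps, together with an induction on parabolas, has taken the place of the semidefinite certificates. We close with two questions this leaves open.

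\medskip\noindent{\bf A Stronger Test.} We have shown only that the conditions of Theorem~\ref{thm:window} are sufficient. The original pattern of length $31$ has $a=71.3$, whereas~\eqref{eq:top} requires $a<70.68\ldots$. Lemma~\ref{lem:three} keeps only part of the information in~\eqref{eq:convex}, and we expect that a hand proof for this pattern will need more of it.

\medskip\noindent{\bf Straightforward versus Steady.} We do not know whether every straightforward pattern has a steady cyclic shift. If so, Theorem~\ref{thm:rate} would improve the leading constant in Theorem~\ref{thm:straight} by a factor of four for all such patterns.

\end{document}
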